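\documentclass[aps,pre,onecolumn]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\TV}{TV}
\newcommand\Eq[1]{Eq.~(\ref{#1})}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The minimax uncertainty of entropy estimates for sources with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The entropy of a memoryless source with $M$ states can be estimated from $N$ observations with an error of order $\ln M/\sqrt N$. We determine what replaces this law when the source is only known to have bounded memory. Consider the stationary sources whose $\beta$-mixing coefficients sum to at most $\tau$ and whose excess entropy is at most $\mathcal E$, where $M$, $\tau$ and $0<\mathcal E\leqslant\tau\ln M$ are fixed. As $N\to\infty$, the minimax mean absolute error on the entropy rate is asymptotic to $\mathcal E\ln M/(2\ln N)$. A corresponding formula, with exact constant, holds uniformly for the block entropies of all orders. The logarithmic law persists when past and future are exactly independent across a gap of $\tau$ steps: for $M\geqslant7$ and every fixed $\tau\geqslant1$, the minimax error on the entropy rate is of order $\tau\ln^2M/\ln N$. Finally, for real-valued series with a fixed range of dependence $\tau\geqslant4$, estimating the permutation entropy of order $m$ to a fixed accuracy takes $(m!)^{1+o(1)}$ observations in the worst case.
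\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The information produced by a time series is measured by the Shannon entropy~\cite{Shannon} of its patterns. For a symbolic sequence the patterns are words of length $m$, which yield the block entropy $H_m$ and the entropy rate $h=\lim H_m/m$. For a real-valued series they are the orderings of $m$ consecutive values, which yield the permutation entropy~\cite{BandtPompe}. These quantities are commonly evaluated on a single record, often with the help of an extrapolation in $m$~\cite{SchurmannGrassberger,Strong}. One then needs to know how large the error can be, and whether a better method could reduce it.

For memoryless sources the answer is known. The plug-in estimator has asymptotic variance $\Lambda_0/N$, where $\Lambda_0$ is the variance of the information content~\cite{Basharin}. Ricci, Perinelli and Castelluzzo~\cite{Ricci} studied the estimation of $\Lambda_0$ and its maximum over $M$ states. They obtained a limit on the uncertainty that requires no knowledge of the distribution and is approximately $\ln M/(2\sqrt N)$ for large $M$. The case in which $M$ grows with $N$ is also understood~\cite{Valiant,WuYang,Jiao}.

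Less is known in the presence of memory. Han et al.~\cite{Han} found the sample complexity of the entropy rate for reversible Markov chains in a wide range of relaxation times, and Gagie~\cite{Gagie} gave a lower bound for Markov sources of higher order. For general ergodic sources, the block lengths at which empirical distributions remain informative were studied by Ornstein and Weiss~\cite{OrnsteinWeiss} and by Marton and Shields~\cite{MartonShields}. Estimators based on string matching display a bias of order $1/\ln N$~\cite{Gao}. We are not aware of matching upper and lower bounds for a class of sources defined only by the weakness of its memory, with no model for its dynamics.

The present work provides such bounds. In the first part we measure memory by the sum of the $\beta$-mixing coefficients, assumed to be at most $\tau$, and by the excess entropy, assumed to be at most $\mathcal E$. For fixed $M$, $\tau$ and $0<\mathcal E\leqslant\tau\ln M$, we show that the smallest worst-case error achievable on $H_m/m$ is
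\begin{equation}
\frac{\mathcal E}{2}\left(\frac{\ln M}{\ln N}-\frac1m\right)_+ +o\left(\frac1{\ln N}\right), \nonumber
\end{equation}
uniformly in $1\leqslant m\leqslant\infty$, where $x_+=\max(x,0)$ and $m=\infty$ stands for the entropy rate. An elementary extrapolation of the plug-in estimator attains this value. The main task is to prove that no estimator does better.

In the second part we consider sources whose past and future are independent across a gap of $\tau$ steps. For $M\geqslant7$ the minimax error on $h$ is of order $\tau\ln^2M/\ln N$. A single step of memory is thus enough to turn $N^{-1/2}$ into $1/\ln N$. The same construction shows that the customary requirement $N\gg m!$ for permutation entropy~\cite{BandtPompe} cannot be relaxed to any smaller power of $m!$, even for series whose range of dependence is four.

Several of our tools come from elsewhere. Lower bounds by two priors with matching moments are standard for independent data~\cite{RRSS,Valiant,WuYang}. Parity checks on runs of random length were used to build one-dependent processes by Burton, Goulet and Meester~\cite{Burton}. The recovery of a word from the ordering of its shifts underlies the combinatorics of Ref.~\cite{Elizalde}. Our contribution lies in the stationary sources of Secs.~\ref{sec:exact} and~\ref{sec:finite}, which conceal entropy from any record of length $N$ while keeping their memory bounded independently of $N$.

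Section~\ref{sec:plugin} sets the notation and derives the upper bound. The matching lower bound is the subject of Sec.~\ref{sec:exact}. Finitely dependent sources are treated in Sec.~\ref{sec:finite} and permutation entropy in Sec.~\ref{sec:permutation}. Section~\ref{sec:conclusions} contains final remarks.

\section{Plug-in estimation of block entropies}
\label{sec:plugin}

\subsection{A summary on block entropies and measures of memory}

A source is a stationary process $(X_t)_{t\in\mathbb Z}$ on an alphabet of $M\geqslant2$ letters. We write $X_u^v=(X_u,\dots,X_v)$, $H_m=H(X_1^m)$, $h_m=H_m/m$ and $h_\infty=h$. The sequence $h_m$ is nonincreasing, and $H_{m+1}-H_m\geqslant h$.

The excess entropy~\cite{Grassberger,Crutchfield} is the mutual information $I=I(X_{-\infty}^0;X_1^\infty)$. Because $H(X_1^m\,|\,X_{-\infty}^0)=mh$, one has
\begin{equation}
\label{eq:excess}
H_m-mh\leqslant I .
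\end{equation}
For $t\geqslant1$, the mixing coefficient $\beta(t)$ is the total variation distance ($\TV$) between the joint law of $X_{-\infty}^0$ and $X_t^\infty$ and the product of their laws. A source is $\tau$-dependent if $X_{-\infty}^0$ and $X_{\tau+1}^\infty$ are independent.

We consider two classes of sources on $M$ letters:
\begin{eqnarray}
\mathcal B(M,\tau,\mathcal E)&=&\Big\{\text{sources with }\textstyle\sum_{t\geqslant1}\beta(t)\leqslant\tau\text{ and }I\leqslant\mathcal E\Big\}, \nonumber\\
\mathcal D(M,\tau)&=&\{\tau\text{-dependent sources}\}. \nonumber
\end{eqnarray}
A $\tau$-dependent source satisfies $I=I(X_{-\infty}^0;X_1^\tau\,|\,X_{\tau+1}^\infty)\leqslant\tau\ln M$, so that
\begin{equation}
\label{eq:inclusion}
\mathcal D(M,\tau)\subset\mathcal B(M,\tau,\tau\ln M).
\end{equation}
More generally, Appendix~\ref{app:excess} shows that $\sum_t\beta(t)\leqslant\tau$ alone implies
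\begin{equation}
\label{eq:excessMixing}
I\leqslant\tau\ln M+2\ln(2+\tau\ln M)+4 .
\end{equation}
The range $\mathcal E\leqslant\tau\ln M$ therefore covers the possible values of the excess entropy up to these additive terms.

The minimax error over a class $\mathcal C$ is
\begin{equation}
R_N(m;\mathcal C)=\inf_{\widehat a}\ \sup_{\mathcal C}\ \E\big|\widehat a(X_1^N)-h_m\big|,\qquad 1\leqslant m\leqslant\infty . \nonumber
\end{equation}
Throughout the paper we set
\begin{equation}
\ell=\ln N/\ln M , \nonumber
\end{equation}
and $\eta(p)=-p\ln p-(1-p)\ln(1-p)$. The \emph{deficiency} of a distribution $s$ on a set of $K$ elements is $d(s)=\ln K-H(s)$. It is the relative entropy with respect to the uniform distribution, so it cannot increase when passing to a marginal. If two distributions on $K$ elements are at distance $T$, maximal coupling and Fano's inequality give
\begin{equation}
\label{eq:continuity}
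|H(s)-H(s')|\leqslant T\ln K+\eta(T)\leqslant(\ln K+2)\sqrt T .
\end{equation}

\subsection{Extrapolated plug-in estimator}

Fix $M$, $\tau$, $\mathcal E$ and a source in $\mathcal B(M,\tau,\mathcal E)$. Let $s$ be the law of $X_1^n$, let $\widehat s$ be the histogram of the $N-n+1$ overlapping words of length $n$ in the record, and let $\widehat h_n=H(\widehat s)/n$.

The sum over all words $w$ of the covariances between an occurrence of $w$ at time $1$ and one at time $1+t$ equals $P(X_1^n=X_{t+1}^{t+n})-\sum_ws_w^2$. Its modulus is at most $1$, and at most $\beta(t-n+1)$ if $t\geqslant n$. By the Cauchy--Schwarz inequality,
\begin{equation}
\E\TV(\widehat s,s)\leqslant\left[\frac{M^n(n+\tau)}{N-n+1}\right]^{1/2}. \nonumber
\end{equation}
Let $n_0=\lfloor\ell-\sqrt\ell\rfloor$. By \Eq{eq:continuity}, $\E|\widehat h_n-h_n|=o(1/\ell)$ uniformly over $n\leqslant n_0$ and over the class.

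For $m>n_0$, \Eq{eq:excess} gives $H_m\geqslant H_{n_0}+(m-n_0)(H_{n_0}-\mathcal E)/n_0$. Hence, also for $m=\infty$,
\begin{equation}
h_{n_0}-\mathcal E\left(\frac1{n_0}-\frac1m\right)\leqslant h_m\leqslant h_{n_0}. \nonumber
\end{equation}
We estimate $h_m$ by $\widehat h_m$ if $m\leqslant n_0$, and otherwise by the midpoint
\begin{equation}
\label{eq:estimator}
\widehat h_{n_0}-\frac{\mathcal E}2\left(\frac1{n_0}-\frac1m\right).
\end{equation}
Since $1/n_0=1/\ell+o(1/\ell)$, it follows that, for any fixed $\mathcal E$ and uniformly in $m$,
\begin{equation}
\label{eq:upper}
R_N\big(m;\mathcal B(M,\tau,\mathcal E)\big)\leqslant\frac{\mathcal E}2\left(\frac1\ell-\frac1m\right)_+ +o\left(\frac1\ell\right).
\end{equation}

\section{Minimax error for sources with bounded memory}
\label{sec:exact}

The goal of this section is to show that \Eq{eq:upper} is an equality when $\mathcal E\leqslant\tau\ln M$.

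All our lower bounds use the method of two priors~\cite{Tsybakov} in the following form. Suppose that two priors on sources, labeled $0$ and $1$, induce laws of the record at distance at most $\alpha$. Suppose also that, with probability at least $1-\alpha$, prior $0$ yields a source of $\mathcal C$ with $h_m\geqslant a+\Delta$ and prior $1$ yields a source of $\mathcal C$ with $h_m\leqslant a$, where $\Delta\geqslant0$. After conditioning the priors on these events, the laws of the record are at distance at most $3\alpha$. Because $(a+\Delta-\widehat a)_++(\widehat a-a)_+\geqslant\Delta$, the two average errors add up to at least $(1-3\alpha)\Delta$. Thus
\begin{equation}
\label{eq:twoPriors}
R_N(m;\mathcal C)\geqslant(1-3\alpha)\Delta/2 .
\end{equation}
The same argument applies to any other quantity in place of $h_m$.

\subsection{Random tables}
\label{sec:tables}

Fix an integer $k\geqslant1$ and $0<\delta<1$. We claim that there is an integer $J=J(k,\delta)$ such that every set of $Q$ elements carries two random probability vectors $\kappa^0$, $\kappa^1$, each with exchangeable entries, satisfying
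\begin{eqnarray}
&&\E\,(\kappa^0)^{\otimes n}=\E\,(\kappa^1)^{\otimes n}\qquad\text{for }n\leqslant k, \label{eq:moments}\\
&&\E\,d(\kappa^0)\leqslant\delta\ln Q,\qquad d(\kappa^1)\geqslant\ln Q-\ln J . \label{eq:deficiencies}
\end{eqnarray}

For $z=1/j$, let $\kappa_{(z)}$ be the empirical distribution of $j$ independent uniform elements, and let $\kappa_{(0)}$ be the uniform distribution. One can generate $n$ draws from $\kappa_{(1/j)}$ by giving each draw a uniform label in $\{1,\dots,j\}$ and each label an independent uniform value. The labels induce a given partition of the draws into $b$ classes with probability
\begin{equation}
z^{n-b}\prod_{i=1}^{b-1}(1-iz). \nonumber
\end{equation}
At $z=0$ this formula puts all the mass on the partition into singletons. For $n\leqslant k$, the law $\E\,\kappa_{(z)}^{\otimes n}$ is therefore a polynomial in $z\in\{0,1,1/2,\dots\}$ of degree less than $k$.

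Let $\lambda_1,\dots,\lambda_k$ be the Lagrange polynomials for the nodes $1,1/2,\dots,1/k$, and let $[z]$ be the point mass at $z$. The measure
\begin{equation}
\pi_z=(1-\delta)[z]+\sum_{j=1}^k\left\{\frac\delta k+(1-\delta)\big(\lambda_j(0)-\lambda_j(z)\big)\right\}[1/j] \nonumber
\end{equation}
integrates every polynomial $f$ of degree less than $k$ to $(1-\delta)f(0)+(\delta/k)\sum_jf(1/j)$, which does not depend on $z$. It is a probability measure for $z=0$, and for $z=1/J$ if $J\geqslant k$ is large enough. Define $\kappa^0$ and $\kappa^1$ by drawing the index of $\kappa_{(\cdot)}$ from $\pi_0$ and $\pi_{1/J}$, respectively. This gives \Eq{eq:moments}. Equation~(\ref{eq:deficiencies}) holds because $\kappa^0$ is uniform with probability at least $1-\delta$, while $\kappa^1$ has at most $J$ atoms.

A \emph{table} assigns a distribution $\kappa_w$ to every element $w$ of a finite set of \emph{contexts}. Under prior $i$, the $\kappa_w$ are independent copies of $\kappa^i$. Suppose that a list of contexts is generated independently of the table, and that one value is drawn from $\kappa_w$ for every entry $w$ of the list. By \Eq{eq:moments}, the values have the same conditional law under both priors whenever no context occurs more than $k$ times. The distance between the two laws of the data is thus at most
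\begin{equation}
\label{eq:collision}
P(\text{some context occurs more than }k\text{ times}).
\end{equation}

\subsection{Sources with planted words}
\label{sec:planted}

Fix $0<\mathcal E\leqslant\tau\ln M$ and $0<\delta<1/10$, and let $N\to\infty$. Set
\begin{equation}
n=\lceil(1+\delta)\ell\rceil,\quad r=\lceil\delta\ell\rceil,\quad L=n+r,\quad Q=M^r,\quad k=\lceil2/\delta\rceil,\quad p=\frac{(1-4\delta)\mathcal E}{L\ln Q}. \nonumber
\end{equation}
Note that $p$ is of order $\ell^{-2}$, so that $\eta(p)=o(1/\ell)$.

The contexts are the words of length $n$, and each $\kappa_w$ is a distribution on the words of length $r$. A table defines a law $\nu$ on the words of length $L$: a uniform context $w$ is followed by a draw from $\kappa_w$. Its deficiency is
\begin{equation}
d(\nu)=M^{-n}\sum_wd(\kappa_w)\leqslant\ln Q . \nonumber
\end{equation}

Given the table, attach to every time $u$ a flag that is present with probability $p$, a uniform background letter, and a word drawn from $\nu$, all independent. A flag is \emph{isolated} if no other flag lies at distance less than $L$. If there is an isolated flag at $u$, then $X_u^{u+L-1}$ is the word attached to $u$. All other times show their background letter. This defines a stationary source in which planted words never overlap. Moreover, $X_t$ depends only on the variables attached to times in $(t-2L,t+L)$.

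The record involves the table only through at most $N+L$ draws from $\nu$. By \Eq{eq:collision}, its laws under the two priors are at distance at most
\begin{equation}
\label{eq:plantedTV}
(N+L)^{k+1}M^{-kn}=O(N^{1-k\delta})=o(1).
\end{equation}

We now evaluate $h_m$ for $m\geqslant L$. Let $F$ be the configuration of flags in $(-2L,m+L)$. Then
\begin{equation}
0\leqslant H_m-H(X_1^m\,|\,F)\leqslant H(F)\leqslant4m\,\eta(p). \nonumber
\end{equation}
Given $F$, the deficiency of $X_1^m$ is the sum of the deficiencies of the visible parts of the planted words. Each term is at most $d(\nu)$, with equality if the whole word is visible. An isolated flag occurs at a given time with probability $p(1-p)^{2L-2}=p(1-o(1))$. Hence, uniformly in $L\leqslant m\leqslant\infty$,
\begin{equation}
p\left(1-\frac Lm\right)d(\nu)-o\left(\frac1\ell\right)\leqslant\ln M-h_m\leqslant2p\,d(\nu). \nonumber
\end{equation}

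Under prior $1$ one has $d(\nu)\geqslant(1-o(1))\ln Q$. Under prior $0$, Chebyshev's inequality gives $d(\nu)\leqslant2\delta\ln Q$ with probability $1-o(1)$. Because $p\ln Q=(1-4\delta)\mathcal E/L$ and $L\sim(1+2\delta)\ell$, the two ranges of $h_m$ are separated by
\begin{equation}
\label{eq:plantedGap}
\Delta\geqslant\mathcal E\left(\frac1\ell-\frac1m\right)-\frac{10\,\delta\,\mathcal E}{\ell}-o\left(\frac1\ell\right).
\end{equation}

\subsection{Memory of the sources with planted words}
\label{sec:memory}

It remains to check that these sources belong to $\mathcal B(M,\tau,\mathcal E)$. We start with the excess entropy. Let $G$ be the configuration of flags in $[-2L,2L]$. Given $G$, the sequences $X_{-\infty}^0$ and $X_1^\infty$ are independent unless a planted word covers both times $0$ and $1$, which has probability at most $pL$. In that case they depend on each other only through the two parts of that word, whose mutual information is at most $d(\nu)$. For every table and large $N$, it follows that
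\begin{equation}
I\leqslant H(G)+pL\ln Q=(1-4\delta)\mathcal E+o(1)\leqslant\mathcal E . \nonumber
\end{equation}

To bound the mixing coefficients we need a property of the table. Let $t_0=r+\lceil\sqrt\ell\rceil$. We call a table \emph{regular} if deleting any $t_0$ consecutive letters from a word drawn from $\nu$ leaves a law within distance $L^{-2}$ of the uniform one.

The density of such a marginal with respect to the uniform law is, at each point, an average of $M^{t_0}$ variables $Q\kappa_w(y)$ indexed by distinct pairs $(w,y)$. These variables have mean $1$ and variance at most $Q$. They are independent for different $w$. For equal $w$ their covariances are nonpositive, because the entries of $\kappa_w$ are exchangeable and have a fixed sum. The expected distance from the uniform law is therefore at most $(Q/M^{t_0})^{1/2}\leqslant M^{-\sqrt\ell/2}$. By Markov's inequality and a union bound over at most $L$ positions, the table is regular with probability $1-o(1)$ under either prior.

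Fix a regular table. For $t\geqslant3L$ one has $\beta(t)=0$. For $t<3L$, call a flag at $u$ a \emph{bridge} if $u\leqslant0$ and $u+L-1\geqslant t$. Define a reference past $\widetilde X_{-\infty}^0$ by applying the planting rule after erasing all bridges and all flags at positive times. Define a reference future $\widetilde X_t^\infty$ by applying it after erasing all flags at nonpositive times. The two reference sequences are independent, so the triangle inequality gives
\begin{equation}
\label{eq:triangle}
\beta(t)\leqslant T_{\rm joint}+T_{\rm past}+T_{\rm future}.
\end{equation}
The three terms are the distances between the true and the reference laws of the pair, of the past, and of the future.

The probability of two or more flags in $[-2L,2L]$ is $O(p^2L^2)=O(\ell^{-2})$. Condition on any other configuration of flags. If it has no bridge, the true and the reference sequences coincide. If it has a bridge, the only difference is that one planted word replaces uniform background letters. The conditional distance is then that between the visible part of this word and the uniform law. By regularity it is at most $L^{-2}$ as soon as $t_0$ consecutive letters of the word are not visible.

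If $t>t_0$, the letters at times $1,\dots,t-1$ are not visible, and all three terms of \Eq{eq:triangle} are $O(\ell^{-2})$. If $t\leqslant t_0$, we use $T_{\rm joint}\leqslant pL+O(\ell^{-2})$. When only the past, or only the future, is observed, at least $t_0$ consecutive letters are hidden for all but $t_0$ positions of the bridge. Each of the other two terms is thus at most $pt_0+O(\ell^{-2})$. Summing over $t$ and using $t_0\sim r$ yields, for large $N$,
\begin{equation}
\sum_{t\geqslant1}\beta(t)\leqslant pt_0(L+2t_0)+O(\ell^{-1})\leqslant(1-4\delta)(1+2\delta)\frac{\mathcal E}{\ln M}+o(1)\leqslant\tau . \nonumber
\end{equation}

\subsection{Exact value of the minimax error}

By Sec.~\ref{sec:memory} and \Eq{eq:plantedTV}, the bound of \Eq{eq:twoPriors} applies for $m\geqslant L$, with $\alpha=o(1)$ and the separation given by \Eq{eq:plantedGap}. For $m<L$ one has $(1/\ell-1/m)_+\leqslant2\delta/\ell+o(1/\ell)$, so the resulting inequality holds trivially. Since $\delta$ is arbitrary, combining it with \Eq{eq:upper} proves our main result.

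\begin{theorem}
\label{thm:exact}
Fix $M\geqslant2$, $\tau>0$ and $0<\mathcal E\leqslant\tau\ln M$. As $N\to\infty$, uniformly in $1\leqslant m\leqslant\infty$,
\begin{equation}
R_N\big(m;\mathcal B(M,\tau,\mathcal E)\big)=\frac{\mathcal E}2\left(\frac{\ln M}{\ln N}-\frac1m\right)_+ +o\left(\frac1{\ln N}\right). \nonumber
\end{equation}
In particular, the minimax error on the entropy rate is asymptotic to $\mathcal E\ln M/(2\ln N)$.
\end{theorem}

The theorem also gives the length of the shortest record from which the block entropy $H_m$ can be estimated over this class with a fixed mean absolute error $\varepsilon>0$. As $m\to\infty$, that length is
\begin{equation}
N=\big(M^m\big)^{\mathcal E/(\mathcal E+2\varepsilon)+o(1)} . \nonumber
\end{equation}

If only $\sum_t\beta(t)\leqslant\tau$ is assumed, Theorem~\ref{thm:exact} and Eqs.~(\ref{eq:excessMixing}),~(\ref{eq:upper}) show that the minimax error $R_N$ on the entropy rate satisfies
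\begin{equation}
\label{eq:mixingOnly}
1-o(1)\leqslant R_N\,\frac{2\ln N}{\tau\ln^2M}\leqslant1+\frac{2\ln(2+\tau\ln M)+4}{\tau\ln M}+o(1).
\end{equation}
The two bounds approach each other as $\tau\ln M$ grows.

\section{Finitely dependent sources}
\label{sec:finite}

The sources of Sec.~\ref{sec:exact} have rare dependencies whose range grows with $N$. One might suspect that the logarithmic law is due to them. We now show that it also holds when the range of dependence is fixed.

\subsection{Bracket sources}
\label{sec:bracket}

Let $\tau\geqslant1$, $B\geqslant2$, $Q\geqslant2$ and $L$ be integers such that $p=\tau/L\leqslant1/B$. Attach to every time $t$ an opening bit $A_t$ and a closing bit $Z_t$, each equal to $1$ with probability $p$, and a uniform variable $W_t\in\{1,\dots,B\}$, all independent.

The time $t$ is \emph{ordinary} if $A_t=Z_t=0$. In this case $X_t=(W_t,Y_t)$, with $Y_t\in\mathbb Z_Q$ defined below. Otherwise $X_t$ is one of three special letters that record $(A_t,Z_t)$. The alphabet has $BQ+3$ letters. The \emph{skeleton} $S_t$ is $X_t$ with $Y_t$ erased. The $S_t$ are independent and identically distributed, and each of their values has probability at most $1/B$.

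A \emph{run} is a progression $u,u+\tau,\dots,v$ of ordinary times such that
\begin{equation}
A_{u-\tau}=Z_{v+\tau}=1,\qquad L\leqslant v-u+1\leqslant2L . \nonumber
\end{equation}
Its context is $w=S_u^v$, which includes the times between those of the progression. Distinct runs are disjoint. Given the skeleton and a table of distributions on $\mathbb Z_Q$, the $Y_t$ are generated as follows. Independently for each run, their sum over the run is drawn from $\kappa_w$, and they are uniform subject to that sum. The remaining $Y_t$ are independent and uniform. This defines a stationary source. Note that the $Y_t$ on any proper subset of a run are independent and uniform.

The source is $\tau$-dependent for every table. Indeed, a run that meets both $(-\infty,0]$ and $(\tau,\infty)$ contains a time in $[1,\tau]$. Given the skeleton, the $Y_t$ on the two half-lines are therefore independent, and each family is constrained only by the runs contained in its own half-line. On the left these runs and their contexts are determined by $(S_{-\infty}^0,Z_1^\tau)$, and on the right by $(S_{\tau+1}^\infty,A_1^\tau)$. These two collections are independent, which proves the claim.

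We now fix $\tau$ and $0<\gamma\leqslant1$, let $L\to\infty$, and consider $m\geqslant(1+2\gamma)L$. The parameters $B$ and $Q$ may vary with $L$. Let $n_w$ be the expected number of runs with context $w$ that are contained in $[1,m]$. These runs are determined by $S_1^m$ and by $G=(A_{1-\tau}^0,Z_{m+1}^{m+\tau})$. Hence
\begin{equation}
\label{eq:bracketEntropy}
H(X_1^m\,|\,G)=m\big[H(S_1)+(1-p)^2\ln Q\big]-\sum_wn_w\,d(\kappa_w),
\end{equation}
and $H_m$ differs from this quantity by at most $H(G)=2\tau\eta(p)=o(1)$.

For large $L$ there are at least $\gamma L/(2\tau)$ admissible values of $v-u+1$ in $[L,(1+\gamma)L]$. Each of them fits in $[1,m]$ in at least $\gamma m/3$ positions. Each such progression is a run with probability at least $p^2(1-p)^{4L/\tau+2}\geqslant e^{-5}p^2$. Therefore, with $c_0=e^{-5}/6$,
\begin{equation}
\sum_wn_w\geqslant c_0\gamma^2\,\frac{\tau m}L,\qquad\max_wn_w\leqslant mB^{-L}. \nonumber
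\end{equation}
By Chebyshev's inequality, under prior $i$ the last sum in \Eq{eq:bracketEntropy} equals $[\E\,d(\kappa^i)+o(\ln Q)]\sum_wn_w$ with probability $1-o(1)$. If $\E\,d(\kappa^1)-\E\,d(\kappa^0)\geqslant\frac13\ln Q$, the two priors thus separate $h_m$, with probability $1-o(1)$, by
\begin{equation}
\label{eq:bracketGap}
\Delta\geqslant\frac{c_0\gamma^2}{4}\,\frac{\tau\ln Q}L .
\end{equation}
This also holds for $m=\infty$, upon replacing $n_w/m$ by its limit.

The record involves the table only through the runs contained in $[1,N]$. Two distinct intervals of equal length $j$ carry the same skeleton with probability at most $B^{-j}$. This is true even if they overlap, because each symbol of the later interval must repeat an earlier one. If $\tau=1$, runs are disjoint intervals, and $k+1$ disjoint intervals of length $j$ carry the same skeleton with probability at most $B^{-kj}$. By \Eq{eq:collision}, if either $k=1$ or $\tau=1$, the two laws of the record are at distance at most
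\begin{equation}
\label{eq:bracketTV}
(L+1)\,N^{k+1}B^{-kL}.
\end{equation}

\subsection{Order of the minimax error}

Fix $M\geqslant7$ and $\tau\geqslant1$. Take $B=Q=\lfloor\sqrt{M-3}\rfloor$, so that $BQ+3\leqslant M\leqslant B^4$. Take also $L=\lceil3\ln N/\ln B\rceil\leqslant12\ell+1$ and $\gamma=1$.

Here simpler tables suffice. Let $\kappa^0$ be uniform, and let $\kappa^1$ be the point mass at a uniform element. These satisfy \Eq{eq:moments} with $k=1$, and their deficiencies are $0$ and $\ln Q$. The bound in \Eq{eq:bracketTV} tends to zero. For $m\geqslant40\ell$ and large $N$, the separation in \Eq{eq:bracketGap} is at least an absolute constant times $\tau\ln M/\ell$.

Together with Eqs.~(\ref{eq:inclusion}),~(\ref{eq:upper}) and~(\ref{eq:twoPriors}), this proves the following result for $M\geqslant7$. Its last sentence is proved in Appendix~\ref{app:binary}.

\begin{theorem}
\label{thm:finite}
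There are absolute constants $c>0$ and $\tau_0$ with the following property. Fix integers $M\geqslant7$ and $\tau\geqslant1$. For all sufficiently large $N$, uniformly in $40\ln N/\ln M\leqslant m\leqslant\infty$,
\begin{equation}
c\,\frac{\tau\ln^2M}{\ln N}\leqslant R_N\big(m;\mathcal D(M,\tau)\big)\leqslant\left(\frac12+o(1)\right)\frac{\tau\ln^2M}{\ln N}. \nonumber
\end{equation}
For $2\leqslant M\leqslant6$, the same bounds hold for $m=\infty$ provided that $\tau\geqslant\tau_0$.
\end{theorem}

In this proof, prior $0$ consists of a single memoryless source, which depends on $N$. This has a consequence for error bars. Let $M\geqslant7$, and suppose that a confidence interval covers $h$ with probability at least $0.95$ for every one-dependent source. Under that memoryless source, the interval must then meet both ranges of $h$ with probability at least $0.9-o(1)$. With the same probability its length is at least of order $\ln^2M/\ln N$. No preliminary test of independence can therefore make an error bar of order $N^{-1/2}$ valid over this class.

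\section{Permutation entropy}
\label{sec:permutation}

Let $\mathcal U(\tau)$ be the class of stationary, $\tau$-dependent, real-valued series $(U_t)$ whose values are almost surely distinct. The permutation entropy $H_m^*$ is the entropy of the ordering of $U_1^m$. We denote by $R_N^*(m,\tau)$ the minimax mean absolute error on $H_m^*$ over $\mathcal U(\tau)$. The goal of this section is to find its size when $N=\lceil(m!)^\theta\rceil$, with $\theta>0$ and $\tau$ fixed and $m\to\infty$.

\subsection{Upper bound}

Let $j=\lfloor1/\theta\rfloor+1$. Remove $j-1$ groups of $\tau$ consecutive times from $[1,m]$, so as to leave $j$ independent pieces of length at most $\lceil m/j\rceil$. Let $s$ be the law of the ordering of the remaining values. The full ordering is recovered by specifying the ranks of the removed values, so that
\begin{equation}
\label{eq:pieces}
H(s)\leqslant H_m^*\leqslant H(s)+(j-1)\tau\ln m .
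\end{equation}

The record provides $n=\lfloor N/(j(m+\tau))\rfloor$ copies of each piece, all independent. Let $\widehat s$ be the law of the ordering obtained by drawing each piece independently from its empirical distribution. To compare $\widehat s$ with $s$, replace the true law by the empirical one for one piece at a time. When the values in the other pieces are fixed, the ordering takes at most $m^{\lceil m/j\rceil}$ values. By the convexity of the total variation distance and the Cauchy--Schwarz inequality,
\begin{equation}
\E\TV(\widehat s,s)\leqslant j\big(m^{\lceil m/j\rceil}/n\big)^{1/2}. \nonumber
\end{equation}
Since $1/j<\theta$, this is at most a fixed negative power of $m!$. Equation~(\ref{eq:continuity}) gives $\E|H(\widehat s)-H(s)|=o(1)$. Estimating $H_m^*$ by the midpoint in \Eq{eq:pieces} yields
\begin{equation}
\label{eq:permutationUpper}
R_N^*(m,\tau)\leqslant\frac\tau2\lfloor1/\theta\rfloor\ln m+o(1).
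\end{equation}

\subsection{Lower bound}

Let $\theta<1$. Choose $0<\gamma<1$ such that $\theta'=(1-\gamma)/(1+2\gamma)>\theta$, and then $k$ such that $k\theta'>(k+1)\theta$. Consider the one-dependent bracket source with
\begin{equation}
L=\left\lfloor\frac m{1+2\gamma}\right\rfloor,\qquad Q=\lfloor m^\gamma\rfloor,\qquad B=\left\lfloor\frac{m^{1-\gamma}}{\ln^2m}\right\rfloor, \nonumber
\end{equation}
and with the tables of Sec.~\ref{sec:tables} for this $k$ and $\delta=1/2$. Because $B^L=(m!)^{\theta'+o(1)}$, the bound in \Eq{eq:bracketTV} tends to zero for records of length $N+3$. By Eqs.~(\ref{eq:deficiencies}) and~(\ref{eq:bracketGap}), the two priors separate $H_m$ by at least $c'\ln m$, where $c'>0$ depends only on $\theta$.

There are $K=BQ\sim m/\ln^2m$ ordinary letters. Number them $0,\dots,K-1$, number the special letters $K,K+1,K+2$, and let $M=K+3$. With independent variables $\xi_t$ uniform on $(0,1)$, define
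\begin{equation}
U_t=X_t+\frac{X_{t+1}}M+\frac{X_{t+2}}{M^2}+\frac{X_{t+3}+\xi_t}{M^3}. \nonumber
\end{equation}
This series belongs to $\mathcal U(4)$, and $U_1^N$ can be generated from $X_1^{N+3}$. We show that, uniformly over all tables,
\begin{equation}
\label{eq:transfer}
|H_m^*-H_m|=O(\ln\ln m).
\end{equation}

Let $\mathcal G$ be the event on which the following conditions hold.
\begin{enumerate}
\item[(i)] The words $X_t^{t+3}$, $1\leqslant t\leqslant m$, are distinct.
\item[(ii)] No letter occurs more than $\ln^4m$ times in $X_1^m$.
\item[(iii)] Within $X_1^m$, every ordinary letter is followed at least once by a letter smaller than $K/2$, and at least once by a letter not smaller than $K/2$.
\end{enumerate}
A stretch of fewer than $L$ consecutive times contains no run. Its letters are therefore independent, the ordinary letters are equally likely, and no letter has probability above $1/K$. This fact for nearby pairs, and one-dependence for the others, show that (i) fails with probability at most $m^2K^{-4}$. For (ii), cover $[1,m]$ by a bounded number of such stretches and apply the Chernoff bound. For (iii), use disjoint pairs of times within one stretch of length $L-1$. Both failure probabilities decay faster than any power of $m$. Thus $P(\mathcal G^{c})\leqslant m^{-3/2}$ for large $m$.

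On $\mathcal G$, the word $X_1^m$ determines the ordering of $U_1^{m-3}$, by (i). Each of the last three values can then be inserted in at most $\ln^4m$ ways, by (ii).

Conversely, suppose that $\mathcal G$ holds and that the ordering of $U_1^m$ is known. List the times $t\leqslant m-1$ by increasing $U_t$, so that $X_t$ is nondecreasing along the list. The special letters come last. They are identified by their three multiplicities, for which there are at most $(1+\ln^4m)^3$ possibilities. Now let $t$, $t'$ be consecutive ordinary times in the list.
\begin{itemize}
\item If $X_t=X_{t'}$, then (i) implies that $X_{t+1}^{t+3}$ strictly precedes $X_{t'+1}^{t'+3}$ in lexicographic order. Hence $U_{t+1}<U_{t'+1}$.
\item If $X_t<X_{t'}$, then (iii) implies $X_{t'}=X_t+1$ and $X_{t+1}\geqslant K/2>X_{t'+1}$. Hence $U_{t+1}>U_{t'+1}$.
\end{itemize}
The ordering therefore shows exactly where the letter increases. Since the list starts with the letter $0$, this determines $X_1^{m-1}$. The position of $U_m$ in the list then leaves at most four possibilities for $X_m$.

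On $\mathcal G$, the word and the ordering thus determine each other up to $(\ln m)^{O(1)}$ possibilities. Both take at most $m^m$ values. Each conditional entropy of one given the other is then at most $\ln2+m^{-3/2}\,m\ln m+O(\ln\ln m)$, which proves \Eq{eq:transfer}.

Consequently, the two priors separate $H_m^*$ by at least $(c'/2)\ln m$ for large $m$. Equations~(\ref{eq:twoPriors}) and~(\ref{eq:permutationUpper}) give the following result.

\begin{theorem}
\label{thm:permutation}
Fix an integer $\tau\geqslant4$ and $\theta>0$, and let $N=\lceil(m!)^\theta\rceil$ with $m\to\infty$. If $\theta>1$, then $R_N^*(m,\tau)\to0$. If $\theta<1$, there is $c_\theta>0$ such that, for all sufficiently large $m$,
\begin{equation}
c_\theta\ln m\leqslant R_N^*(m,\tau)\leqslant\frac\tau2\lfloor1/\theta\rfloor\ln m+o(1). \nonumber
\end{equation}
In particular, the shortest record from which $H_m^*$ can be estimated over $\mathcal U(\tau)$ with any fixed positive mean absolute error has length $(m!)^{1+o(1)}$.
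\end{theorem}

\section{Conclusions}
\label{sec:conclusions}

For a memoryless source, the worst-case uncertainty of the plug-in entropy is about $\ln M/(2\sqrt N)$ when $M$ is large~\cite{Ricci}. If independence is replaced by a bound $\tau$ on the sum of the mixing coefficients, \Eq{eq:mixingOnly} shows that the corresponding law for the entropy rate is
\begin{equation}
\frac{\tau\ln^2M}{2\ln N}, \nonumber
\end{equation}
with an exact constant when first $N$ and then $\tau\ln M$ tend to infinity. If the excess entropy is bounded as well, by some $\mathcal E\leqslant\tau\ln M$, Theorem~\ref{thm:exact} gives the exact constant for every fixed choice of the parameters. The estimator of \Eq{eq:estimator} attains it. Any extrapolation scheme with a smaller leading-order guarantee must therefore rely on further assumptions about the source, such as a known Markov order.

These results are asymptotic and concern the worst case. The least favorable sources depend on $N$, and a particular source may allow faster convergence. For finitely dependent sources we have found the order of the error but not its constant, and the lower bound does not cover $M\leqslant6$ with small $\tau$. For permutation entropy we have found the exponent of the required length but not its lower-order factors.

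\appendix

\section{Proof of the bound on the excess entropy}
\label{app:excess}

We prove \Eq{eq:excessMixing}. It is enough to bound $I(V;X_1^n)$, with $V=X_{-n}^0$, for every $n$. For $0\leqslant t\leqslant n$ define the random variables
\begin{equation}
i_t=\ln\frac{P(V,X_{t+1}^n)}{P(V)P(X_{t+1}^n)},\qquad g_t=-\ln P(X_1^t\,|\,X_{t+1}^n). \nonumber
\end{equation}
Then $i_n=0$, $i_0\leqslant i_t+g_t$ and $\E e^{g_t}\leqslant M^t$.

Let $a=\ln(2+\tau\ln M)$, and let $T$ be the first $t$ with $i_t\leqslant a$. Under the product of the laws of $V$ and $X_{t+1}^n$, the event $\{i_t>a\}$ has probability at most $e^{-a}P(i_t>a)$. Hence $(1-e^{-a})P(i_t>a)\leqslant\beta(t+1)$, and
\begin{equation}
\E T\leqslant\frac{\tau}{1-e^{-a}} . \nonumber
\end{equation}
In particular, $\E T\leqslant2\tau$ and $\E T\,\ln M\leqslant\tau\ln M+1$.

Let $q_t=P(T=t)$. Since $\E\big(q_TM^{-T}e^{g_T}\big)\leqslant\sum_tq_tM^{-t}\E e^{g_t}\leqslant1$, Jensen's inequality gives $\E g_T\leqslant\E T\,\ln M+H(T)$. Comparison with the geometric distribution gives $H(T)\leqslant1+\ln(1+\E T)$. Therefore
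\begin{equation}
I(V;X_1^n)=\E\,i_0\leqslant a+\tau\ln M+2+\ln(1+2\tau). \nonumber
\end{equation}
The claim follows from $1+2\tau\leqslant3(2+\tau\ln M)$.

\section{Proof of Theorem~\ref{thm:finite} for small alphabets}
\label{app:binary}

The upper bound holds for every $M$, and it suffices to prove the lower bound for $M=2$.

Holroyd and Liggett~\cite{HolroydLiggett} proved that every nonlattice shift of finite type on $\mathbb Z$ supports a stationary, finitely dependent process. Nonlattice means that the possible return times of some allowed defining word have greatest common divisor $1$. We apply this to the concatenations of the strings $(1,\dots,10)$ and $(1,\dots,11)$. The outcome is a stationary random partition of $\mathbb Z$ into tiles of lengths $10$ and $11$. The process that labels each time by its position in its tile is $\tau_1$-dependent, for an absolute constant $\tau_1$. The density $\rho$ of the tiles is at least $1/11$.

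Take an independent source in $\mathcal D(7,\tau')$ and encode each of its letters by three bits $xyz$. Write successive letters in successive tiles as
\begin{equation}
0\,1\,1\,1\,0\,x\,0\,y\,0\,z, \nonumber
\end{equation}
adding a final $0$ in the longer tiles. This gives a stationary binary source.

A gap of length $\tau\geqslant\max\{\tau_1,11(\tau'+2)\}$ contains at least $\tau'$ whole tiles. Given the partition, the letters written on the two sides of the gap are therefore independent. By stationarity, their laws do not depend on the partition when they are counted outward from the gap. The labels on the two sides are independent as well. The binary source is thus $\tau$-dependent.

The string $111$ occurs exactly once in each tile and nowhere else. Up to boundary terms of bounded entropy, a binary block therefore determines its tiles and their letters. The entropy rate of the binary source is then that of the partition, which is a fixed number, plus $\rho h$, where $h$ is the rate of the encoded source. Finally, $N$ binary symbols can be simulated from $N$ letters, and randomization does not reduce a mean absolute error. It follows that
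\begin{equation}
R_N\big(\infty;\mathcal D(2,\tau)\big)\geqslant\frac1{11}\,R_N\big(\infty;\mathcal D(7,\tau')\big). \nonumber
\end{equation}
Taking $\tau'=\lfloor\tau/11\rfloor-2$ and $\tau_0=\max\{\tau_1,33\}$ completes the proof.

\begin{thebibliography}{99}

\bibitem{Shannon} C. E. Shannon, Bell Syst. Tech. J. \textbf{27}, 379 (1948).

\bibitem{BandtPompe} C. Bandt and B. Pompe, Phys. Rev. Lett. \textbf{88}, 174102 (2002).

\bibitem{SchurmannGrassberger} T. Sch\"urmann and P. Grassberger, Chaos \textbf{6}, 414 (1996).

\bibitem{Strong} S. P. Strong, R. Koberle, R. R. de Ruyter van Steveninck, and W. Bialek, Phys. Rev. Lett. \textbf{80}, 197 (1998).

\bibitem{Basharin} G. P. Basharin, Theory Probab. Appl. \textbf{4}, 333 (1959).

\bibitem{Ricci} L. Ricci, A. Perinelli, and M. Castelluzzo, \emph{Estimating the variance of Shannon entropy}, Phys. Rev. E \textbf{104}, 024220 (2021).

\bibitem{Valiant} G. Valiant and P. Valiant, in \emph{Proceedings of the 43rd ACM Symposium on Theory of Computing} (2011), p.~685.

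\bibitem{WuYang} Y. Wu and P. Yang, IEEE Trans. Inf. Theory \textbf{62}, 3702 (2016), arXiv:1407.0381.

\bibitem{Jiao} J. Jiao, K. Venkat, Y. Han, and T. Weissman, IEEE Trans. Inf. Theory \textbf{61}, 2835 (2015), arXiv:1406.6956.

\bibitem{Han} Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu, and T. Yu, \emph{Entropy rate estimation for Markov chains with large state space}, in \emph{Advances in Neural Information Processing Systems 31} (2018), arXiv:1802.07889.

\bibitem{Gagie} T. Gagie, \emph{A lower bound on the complexity of approximating the entropy of a Markov source}, arXiv:0912.5079.

\bibitem{OrnsteinWeiss} D. S. Ornstein and B. Weiss, Ann. Probab. \textbf{18}, 905 (1990).

\bibitem{MartonShields} K. Marton and P. C. Shields, Ann. Probab. \textbf{22}, 960 (1994).

\bibitem{Gao} Y. Gao, I. Kontoyiannis, and E. Bienenstock, Entropy \textbf{10}, 71 (2008), arXiv:0802.4363.

\bibitem{RRSS} S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, SIAM J. Comput. \textbf{39}, 813 (2009).

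\bibitem{Burton} R. M. Burton, M. Goulet, and R. Meester, \emph{On 1-dependent processes and $k$-block factors}, Ann. Probab. \textbf{21}, 2157 (1993).

\bibitem{Elizalde} S. Elizalde, \emph{The number of permutations realized by a shift}, SIAM J. Discrete Math. \textbf{23}, 765 (2009).

\bibitem{Grassberger} P. Grassberger, Int. J. Theor. Phys. \textbf{25}, 907 (1986).

\bibitem{Crutchfield} J. P. Crutchfield and D. P. Feldman, Chaos \textbf{13}, 25 (2003).

\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, New York, 2009).

\bibitem{HolroydLiggett} A. E. Holroyd and T. M. Liggett, \emph{Finitely dependent coloring}, Forum Math. Pi \textbf{4}, e9 (2016).

\end{thebibliography}

\end{document}
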